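# A short proof of the Pareto characterization for upgrading and downgrading margins

Claude

*Autonomous unpublished manuscript*

**Abstract** A classifier for ranked classes has an upgrading margin and a downgrading margin. Carrizosa and Martin-Barragan (2011) showed that, for any norm, the classifiers that are Pareto-optimal for the two margins are obtained, up to scale, by shifting all thresholds of a maximum-margin classifier by a common amount. We give a direct proof based on one inequality and its equality case. It needs no family of scalarized problems, and it handles weak efficiency and Pareto optimality, with hard or soft margins, at once. We also correct a uniqueness claim made for the Euclidean norm.

**Keywords** Multiobjective optimization · Support Vector Machines · Ordinal regression

## 1 Introduction

Credit ratings, examination marks and stages of a disease are all responses with finitely many ordered values. Predicting such a response is the task of *ordinal regression*. A Support Vector Machine (SVM) does so by comparing a linear score with a list of thresholds.

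A predicted rank can be too high or too low, and the relative cost of the two mistakes is often unknown. For this reason Carrizosa and Martin-Barragan (2011), hereafter CM, attach a margin to each kind of mistake and maximize both. Their main result (Theorem 7 and Corollary 8 in CM) describes all weakly efficient and all Pareto-optimal solutions through a single norm minimization problem.

The aim of this note is a simpler proof of that result. The idea is that every separating classifier can be rescaled and shifted into a canonical form. Its pair of margins then reads
$$\frac{1}{N}\,(1-\Lambda,\;1+\Lambda),$$
where $\Lambda\in(-1,1)$ is the shift and $N$ is the norm of the canonical score vector. The shift can be chosen freely and only divides the total $2/N$ between the two margins. Efficiency therefore amounts to minimizing $N$.

Earlier work is discussed in Sect. 2, and the margins are defined in Sect. 3. The theorem is stated for separable classes in Sect. 4 and for soft margins in Sect. 5. Two examples and some conclusions follow in Sects. 6 and 7. The proofs, which rely on no result from the cited papers, are collected in the Appendix.

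## 2 Unequal margins in SVM. Earlier work

For two classes, Li and Shawe-Taylor (2003) prescribe the ratio between the two margins, and obtain the resulting classifier from the ordinary SVM by a rescaling and a shift. Carrizosa and Martín-Barragán (2006) study the biobjective problem for two classes and find that its Pareto-optimal solutions are parallel hyperplanes.

The only proof we know for an arbitrary number of ranks is that of CM. It has four stages.

1. A scalarization result from the literature identifies the weakly efficient solutions with the optima of max-min problems indexed by a weight $\theta>0$ (their Lemma 5).
2. Each max-min problem is converted, through three intermediate problems, into a convex problem $(P_\theta)$ (their Appendix A.3).
3. Feasibility and optimality are transferred in both directions between $(P_\theta)$ and $(P_1)$ (their Lemma 6 and Appendix A.2).
4. A perturbation argument shows that weakly efficient solutions are Pareto-optimal (their Appendix A.4).

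The soft-margin versions are stated there without a separate proof.

Our argument involves only the two optimization problems that appear in the statement. Its ingredients are not new. The canonical form is the usual normalization of a separating hyperplane (Vapnik 1998). The rescaling and shift are those of the papers above, and CM already trade one margin against the other in stage 4. That Pareto optima maximize the sum of the objectives, when value can be transferred between them at par, is a familiar principle in economics; see Jouini et al. (2008) for its use in risk sharing. What we add is the observation that putting an *arbitrary* feasible classifier in canonical form replaces all four stages.

## 3 Margins and shifts of the thresholds

Let $I$ be a finite training set. Each $u\in I$ has a vector $x^u\in\mathbb R^p$ and a rank $c^u\in\{1,\dots,R\}$, where $R\ge2$. Every class $I^c=\{u\in I:c^u=c\}$ is assumed nonempty.

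A classifier is a point $z=(\omega,\beta)$ of $Z=\mathbb R^p\times\mathbb R^{R-1}$. It ranks a vector $x$ by locating the score $\omega^\top x$ among the thresholds $\beta^1,\dots,\beta^{R-1}$. Fix any norm $\|\cdot\|$ on $\mathbb R^p$, put $N(z)=\|\omega\|$, and let
$$m_+(z)=\min_{u\in I\setminus I^R}\left(\beta^{c^u}-\omega^\top x^u\right),\qquad m_-(z)=\min_{u\in I\setminus I^1}\left(\omega^\top x^u-\beta^{c^u-1}\right).\tag{1}$$
We say that $z$ *separates* the classes if both numbers are positive.

**Definition 1** (CM) For $N(z)>0$, the *upgrading margin* of $z$ is $\rho_+(z)=m_+(z)/N(z)$, and its *downgrading margin* is $\rho_-(z)=m_-(z)/N(z)$.

Let $e=(0,(1,\dots,1))$, so that adding $te$ raises every threshold by $t$. Directly from the definitions, for $z\in Z$, $\gamma>0$ and $t\in\mathbb R$,
$$\gamma z+te\in Z,\qquad m_\pm(\gamma z+te)=\gamma\, m_\pm(z)\pm t,\qquad N(\gamma z+te)=\gamma N(z).\tag{2}$$
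Here and below, a formula with double signs stands for two formulas, one with the upper signs and one with the lower signs. Moreover,
$$m_+(z)>0\ \text{ and }\ m_-(z)>0\quad\Longrightarrow\quad N(z)>0.\tag{3}$$
Indeed, if $N(z)=0$, an object of rank 1 gives $m_+(z)\le\beta^1$ and an object of rank 2 gives $m_-(z)\le-\beta^1$.

## 4 Pareto-optimal classifiers. The separable case

The biobjective problem is
$$\begin{array}{ll}\max&\{\rho_+(z),\ \rho_-(z)\}\\ \text{s.t.:}&m_+(z)>0,\quad m_-(z)>0,\quad z\in Z,\end{array}\tag{B}$$
and the maximum-margin problem is
$$\begin{array}{ll}\min&N(z)\\ \text{s.t.:}&m_+(z)\ge1,\quad m_-(z)\ge1,\quad z\in Z.\end{array}\tag{P}$$
These are Problems (14) and $(P_1)$ of CM. Their additional constraint $\omega\ne0$ holds automatically by (3).

A feasible solution of (B) is *weakly efficient* if no feasible solution has both margins strictly larger. It is *Pareto-optimal* if no feasible solution has both margins at least as large and one of them strictly larger.

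**Theorem 2** (CM, Theorem 7 and Corollary 8) *For any norm and any $z=(\omega,\beta)\in Z$, these three conditions are equivalent:*

(i) *$z$ is Pareto-optimal for* (B);

(ii) *$z$ is weakly efficient for* (B);

(iii) *for some $\gamma>0$ and $\Lambda\in(-1,1)$, the classifier*
$$\gamma z+\Lambda e=\left(\gamma\omega,\ (\gamma\beta^1+\Lambda,\dots,\gamma\beta^{R-1}+\Lambda)\right)$$
*is optimal for* (P).

The proof is given in Appendix A.1. It also shows that these classifiers are exactly the maximizers of $\rho_++\rho_-$ over the feasible set of (B).

For the Euclidean norm the description can be made explicit.

**Corollary 3** *Suppose that a separating classifier exists and that the norm is Euclidean. Then* (P) *has optimal solutions, and they all share one score vector $\omega^*$. The Pareto-optimal solutions of* (B) *are the positive multiples of the classifiers $(\omega^*,\beta)$ that satisfy, for some $\Lambda\in(-1,1)$,*
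$$\max_{u\in I^c}\omega^{*\top}x^u+1\ \le\ \beta^c+\Lambda\ \le\ \min_{u\in I^{c+1}}\omega^{*\top}x^u-1,\qquad c=1,\dots,R-1.\tag{4}$$

This is proved in Appendix A.2. In their abstract and after their Corollary 8, CM assert that the whole solution of (P) is unique in the Euclidean case. Example 5 shows that its thresholds need not be. Their Theorem 7 and Corollary 8 do not depend on that assertion.

## 5 The general case: soft margins

When the classes may overlap, a classifier $z=(\omega,\beta,\xi,\tilde\xi)$ also carries slacks $\xi^u$ for $u\in I\setminus I^R$ and $\tilde\xi^u$ for $u\in I\setminus I^1$. We now set
$$\begin{aligned}
Z&=\{(\omega,\beta,\xi,\tilde\xi):\ \beta^1\le\dots\le\beta^{R-1},\ \xi\ge0,\ \tilde\xi\ge0\},\\
m_+(z)&=\min_{u\in I\setminus I^R}\left(\beta^{c^u}-\omega^\top x^u+\xi^u\right),\\
m_-(z)&=\min_{u\in I\setminus I^1}\left(\omega^\top x^u-\beta^{c^u-1}+\tilde\xi^u\right),\\
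N(z)&=\|(\omega,\xi,\tilde\xi)\|,\qquad e=(0,(1,\dots,1),0,0),
\end{aligned}\tag{5}$$
where the norm is again arbitrary. The margins and Problems (B) and (P) are defined from these objects as before.

**Theorem 4** *With the definitions in* (5), *a classifier $z\in Z$ is Pareto-optimal for* (B) *if and only if it is weakly efficient, and if and only if $\gamma z+\Lambda e$ is optimal for* (P) *for some $\gamma>0$ and $\Lambda\in(-1,1)$.*

The proof is in Appendix A.3. For the choice
$$N(z)^2=\|\omega\|_2^2+C\left(\|\xi\|_2^2+\|\tilde\xi\|_2^2\right),\qquad C>0,$$
Problem (B) is Problem (22) of CM, and (P) with its objective squared is their Problem (21). We thus obtain their Theorem 11 and Corollary 12.

One sign needs comment. Formula (17) of CM has $-\xi^u$ in the upgrading margin, whereas the constraints of their Problems (21) and (22) correspond to $+\xi^u$, as in (5). We read the minus sign as a misprint, since Example 6 shows that the result would be false with it.

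## 6 Illustrative examples

*Example 5* Take $p=1$, $\|\omega\|=|\omega|$, and three objects located at $0$, $2$ and $10$, with ranks 1, 2 and 3. The constraints of the hard-margin problem (P) are
$$1\le\beta^1\le2\omega-1,\qquad 2\omega+1\le\beta^2\le10\omega-1.$$
Its optimal solutions are given by $\omega=1$, $\beta^1=1$ and $\beta^2\in[3,9]$. By Theorem 2, both $(1,(1,3))$ and $(1,(1,9))$ are Pareto-optimal. They assign rank 2 to intervals of lengths 2 and 8, so neither is a translation of the other.

*Example 6* Take $p=1$, two objects located at $0$ with ranks 1 and 2, and the weighted Euclidean norm of Sect. 5 with $C=1$. The constraints $\beta+\xi\ge1$ and $-\beta+\tilde\xi\ge1$ of (P) imply $\xi+\tilde\xi\ge2$, so $(\omega,\beta,\xi,\tilde\xi)=(0,0,1,1)$ is optimal. With $-\xi$ in the upgrading margin, its margins would be $(-1/\sqrt2,\,1/\sqrt2)$. The point $(0,1/4,0,1)$ is feasible for (B) and has the strictly larger margins $(1/4,\,3/4)$. The optimum of (P) would then fail to be weakly efficient.

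## 7 Conclusions

The characterization of CM follows from properties (2) and (3) alone. Its proof needs neither convexity nor the existence or uniqueness of an optimum. It therefore remains valid under any side constraints that are preserved by positive scaling and by a common shift of the thresholds, such as sign restrictions on $\omega$ or a bound on the number of its nonzero coordinates.

## Appendix: Proofs

### A.1 Proof of Theorem 2

Suppose that $z\in Z$, $\gamma>0$ and $\Lambda\in(-1,1)$ are such that $y=\gamma z+\Lambda e$ is feasible for (P). By (2),
$$\gamma\,m_\pm(z)=m_\pm(y)\mp\Lambda\ \ge\ 1\mp\Lambda\ >\ 0.$$
Hence $z$ is feasible for (B). Dividing by $\gamma N(z)=N(y)$, which is positive by (3), we get
$$\rho_\pm(z)\ \ge\ \frac{1\mp\Lambda}{N(y)},\qquad\text{with equality if } m_+(y)=m_-(y)=1.\tag{6}$$
Every $z$ feasible for (B) has such a $y$ with $m_+(y)=m_-(y)=1$, which we call its *canonical form*. By (2), it is obtained with
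$$\gamma=\frac{2}{m_+(z)+m_-(z)}>0,\qquad\Lambda=\frac{m_-(z)-m_+(z)}{m_+(z)+m_-(z)}\in(-1,1).$$

(i) ⇒ (ii). This is immediate from the definitions.

(ii) ⇒ (iii). Let $y=\gamma z+\Lambda e$ be the canonical form of $z$. If some $y'$ feasible for (P) had $N(y')<N(y)$, then $z'=y'-\Lambda e$ would be feasible for (B), and (6) would give
$$\rho_\pm(z')\ \ge\ \frac{1\mp\Lambda}{N(y')}\ >\ \frac{1\mp\Lambda}{N(y)}\ =\ \rho_\pm(z),$$
contrary to (ii). So $y$ is optimal for (P).

(iii) ⇒ (i). Let $y=\gamma z+\Lambda e$ be optimal for (P), so that $z$ is feasible for (B). For any $z'$ feasible for (B), with canonical form $y'$, adding the two relations in (6) gives
$$\rho_+(z')+\rho_-(z')\ =\ \frac{2}{N(y')}\ \le\ \frac{2}{N(y)}\ \le\ \rho_+(z)+\rho_-(z).$$
Thus $z'$ cannot improve one margin of $z$ without worsening the other. ∎

### A.2 Proof of Corollary 3

The canonical form of a separating classifier is feasible for (P). At any feasible point, $\beta^c$ lies between the scores of an object of $I^c$ and an object of $I^{c+1}$. The feasible points with $\|\omega\|_2$ at most a given constant therefore form a compact set, and the minimum is attained.

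The feasible set of (P) is convex and $\|\omega\|_2^2$ is strictly convex in $\omega$. Two optima with different score vectors would thus have a strictly better midpoint, so $\omega^*$ is unique.

Finally, (4) says precisely that $(\omega^*,\beta)+\Lambda e$ is feasible, and hence optimal, for (P). The description now follows from Theorem 2. ∎

### A.3 Proof of Theorem 4

The argument in A.1 uses only (2) and (3), so it suffices to check these for (5).

The map $z\mapsto\gamma z+te$ preserves the order of the thresholds and the signs of the slacks, and it multiplies $(\omega,\xi,\tilde\xi)$ by $\gamma$. It sends each term $s$ in the minimum defining $m_\pm$ to $\gamma s\pm t$. This gives (2).

If $N(z)=0$, then $\omega$, $\xi$ and $\tilde\xi$ all vanish, so $m_+(z)\le\beta^1$ and $m_-(z)\le-\beta^1$. This gives (3). ∎
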